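# Can Latent Variables Counterfeit a Verma Constraint?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear causal discovery can go beyond conditional independence by using Verma constraints. Its guarantees treat the parameters of a mixed graph as free. Actual latent variables tie these parameters together, and the ties create constraints of their own. We ask when a linear model with explicit latent variables can have exactly the constraints of a mixed graph while its causal structure lies outside that graph's equivalence class. We prove that this never happens for arid graphs, which represent all Gaussian nested Markov models, whatever the number and arrangement of the latent variables. It does happen for every graph that is not equivalent to a bow-free graph. We also prove that, for almost all parameters of any linear latent-variable model, the sparsest nested Markov models that fit have the correct adjacencies, and the faithfulness assumption of Zhang, Chen, and Pearl (2020) holds.

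## Introduction

To learn causes from observations, we must trust that the constraints in the data reflect the causal structure. For conditional independences, this trust survives the presence of latent variables. However they are arranged, almost all parameter values produce exactly the independences shown by the mixed graph over the observed variables.

Zhang, Chen, and Pearl (2020) extended constraint-based discovery to Verma constraints. Their algorithm subtracts identified direct effects to form auxiliary variables (AVs), tests these for conditional independence, and uses the results to identify further effects. It relies on a strengthened faithfulness assumption, stated in a footnote.

The usual defense of such an assumption is that it fails only on a null set of the mixed graph's parameters. But a system with explicit latent variables may lie in a null set for *all* values of its own parameters. For instance, a single confounder of four variables forces equations among their six error covariances.

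| | Edges |
|---|---|
| (a) | $z_1\to x\leftarrow z_2,\quad x\to y,\quad x\leftrightarrow y$ |
| (b) | $z_1\to \ell\leftarrow z_2,\quad x\leftarrow\ell\to y$, with $\ell$ latent |
| (c) | $a\to b\to c\to d,\quad b\leftrightarrow d$ |

*Figure 1: (a) a model with two instruments (b) a counterfeit of it (c) the Verma graph*

Figure 1 shows what can go wrong. In 1(a), the instrument $z_1$ identifies the coefficient $\lambda$ on $x\to y$, and the AV $y-\lambda x$ is uncorrelated with $z_2$. This gives the constraint $\sigma_{z_1y}\sigma_{z_2x}=\sigma_{z_1x}\sigma_{z_2y}$. Model 1(b) has exactly the same equality constraints. Yet in 1(b), $x$ has no effect on $y$ and neither instrument is valid. Examples of this kind were studied by Silva and Shimizu (2015). We call 1(b) a *counterfeit* of 1(a).

Could a sufficiently elaborate network of latent variables also counterfeit 1(c), or any other model with Verma constraints? If so, the additional conclusions drawn from these constraints would depend on assumptions about variables that are never seen.

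In summary, we show that classical Verma constraints are safe. No arid graph has a counterfeit (Theorem 1), and nested Markov constraints give the correct adjacencies in every linear latent-variable model (Theorem 2). In contrast, every model that needs a bow has a counterfeit (Theorem 3). Lastly, the faithfulness assumption for AVs holds almost everywhere under every latent structure (Theorem 4). We do not settle the counterfeit question for bow-free graphs that are not equivalent to any arid graph.

## Preliminaries

A *mixed graph* $G$ on a set $V$ of $n$ observed variables has directed and bidirected edges and no directed cycle. We write $pa(v)$ for the parents of $v$ and $sib(v)$ for its bidirected neighbors. For sets of nodes, we take unions. A *district* is a connected component of the bidirected part. A *bow*, written $x\Rightarrow y$, consists of both $x\to y$ and $x\leftrightarrow y$.

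The linear model of $G$ is $X=\Lambda^TX+\varepsilon$. Here $\Lambda$ is supported on the directed edges, and $\Omega=\mathrm{Cov}(\varepsilon)$ is positive definite and supported on the diagonal and the bidirected edges. The resulting covariance matrices
$$\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}$$
form the set $\mathcal M(G)$. We say that $G$ *fits* $\Sigma$ if $\Sigma\in\mathcal M(G)$.

### Latent DAGs

A *latent DAG* $D$ is a DAG on $V$ together with any finite set of latent nodes. Latent nodes may have observed or latent parents. Each node satisfies
$$X_j=\sum_{i\to j}\beta_{ij}X_i+e_j,$$
with independent errors of variances $w_j>0$. The parameter is $\theta=(\beta,w)$, and $\mathcal M(D)$ is the set of covariance matrices $\Sigma(\theta)$ of the observed variables.

A *hidden path* is a directed path whose interior nodes, if any, are latent. The *projection* of $D$ is the mixed graph $H$ on $V$ with

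- $u\to v$ if there is a hidden path from $u$ to $v$, and
- $u\leftrightarrow v$ if some latent node has hidden paths to both $u$ and $v$.

This is the graph that a discovery algorithm tries to learn. Substituting out the latent variables gives a linear model for $H$, so $\mathcal M(D)\subseteq\mathcal M(H)$. In that model, the direct effect $\lambda_{uv}$ is the sum of the coefficient products along hidden paths from $u$ to $v$. The error $\varepsilon_v$ is $e_v$ plus a combination of latent errors.

For either kind of graph, $\overline{\mathcal M}$ denotes the set of symmetric matrices satisfying every polynomial equation that holds on $\mathcal M$. It is an irreducible variety. Its dimension, written $\dim G$ or $\dim D$, is the maximal rank of the Jacobian of the parametrization. Following van Ommen and Mooij (2017), two graphs are *equivalent*, written $\equiv$, if they have the same variety.

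**Definition 1.** *A latent DAG $D$ with projection $H$ is a* counterfeit *of a mixed graph $G$ if $D\equiv G$ but $H\not\equiv G$.*

### Arid Graphs

The following notions are those of Shpitser, Evans, and Richardson (2018), in an equivalent form.

**Definition 2.** *A set $C\ni y$ is a* $y$-cluster *if it is connected by bidirected edges inside $C$, and each of its nodes has a directed path to $y$ inside $C$. The union of all $y$-clusters is a $y$-cluster, denoted $\langle y\rangle$. A graph is* arid *if $\langle y\rangle=\{y\}$ for every $y$.*

Arid graphs have no bows. They include all ancestral graphs and Figure 1(c), and they are exactly the graphs whose parameters are identifiable everywhere (Drton, Foygel, and Sullivant 2011).

**Definition 3.** *Distinct nodes $x,y$ are* densely connected *if*

*(i) $x\in pa(\langle y\rangle)$ or $y\in pa(\langle x\rangle)$, or*

*(ii) some set $C\ni x,y$ is connected by bidirected edges inside $C$, and each of its nodes has a directed path to $x$ or $y$ inside $C$.*

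*A graph is* maximal *if all densely connected pairs are adjacent.*

The nested Markov model of a graph is defined by its conditional independences and nonparametric Verma constraints (Richardson et al. 2023). We use one published result about it.

**Fact 1** (Shpitser, Evans, and Richardson 2018)**.** *For every mixed graph $H$, there is a maximal arid graph $H^\dagger$ whose adjacent pairs are the densely connected pairs of $H$. The set $\mathcal M(H^\dagger)$ is the Gaussian nested Markov model of $H$, and it contains $\mathcal M(H)$.*

## Soundness of Discovery with Arid Graphs

Our main theorem places no restriction on the latent structure. It does not require $D$ and $G$ to share a causal order.

**Theorem 1.** *Let $D$ be a latent DAG with projection $H$, and let $G$ be arid. If $\mathcal M(D)\subseteq\overline{\mathcal M}(G)$, then*
$$\dim H\le\dim G.$$
*If $D\equiv G$, then $H\equiv G$. Thus, no arid graph has a counterfeit.*

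The inequality $\dim D\le\dim G$ is immediate. The theorem says that the bound survives when all ties among the parameters are released. This fails in Figure 1: models 1(a) and 1(b) have dimension 8, while the projection of 1(b) has dimension 9.

To see the idea of the proof, consider a bow $x\Rightarrow y$ produced by a latent $\ell$. Take unit error variances and
$$X_x=-X_\ell+e_x,\qquad X_y=X_x+2X_\ell+e_y.$$
The confounding cancels the causal effect, so $\sigma_{xy}=0$. An arid graph can explain this only by giving the edges at $y$ zero weight. Now switch on a weak edge $u\to x$. Its effect reaches $y$ at first order, which the arid graph can reproduce only if $u$ and $y$ are adjacent.

We show that this cancellation can be arranged in every cluster, despite the ties, by reading the parameters off a flow through the latent nodes. The adjacencies it forces in $G$ are numerous enough to bound $\dim H$.

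Theorem 1 justifies the preference for simpler models whenever the simplest model is arid.

**Corollary 1.** *Let $D$ be a latent DAG with projection $H$. For almost every $\theta$, the following holds. If one of the mixed graphs of least dimension that fit $\Sigma(\theta)$ is arid, then $H$ is also one of them.*

In that case, any feature shared by all the simplest fits is a feature of the true projection. The condition can be checked without searching over latent structures. There is a corresponding statement for identification.

**Corollary 2.** *Let $G$ be arid, and let $\tau$ be a direct or total effect. Let $p,q$ be polynomials, with $q$ not identically zero on $\mathcal M(G)$. Suppose that $q(\Sigma)\tau=p(\Sigma)$ holds in every mixed graph equivalent to $G$. Then $\tau=p(\Sigma)/q(\Sigma)$ for almost every parameter of every latent DAG equivalent to $G$.*

## Extraneous Edges

One use of Verma constraints is to remove *extraneous* edges, which appear in a learned pattern but not in the true graph. The next theorem determines which pairs can be separated by nested Markov constraints in a linear latent-variable model. It applies to every latent DAG, including those with bows and additional rank constraints.

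**Theorem 2.** *Let $D$ be a latent DAG with projection $H$. Two observed nodes are densely connected in $H$ if and only if they are adjacent in every maximal arid graph $G$ with $\mathcal M(D)\subseteq\overline{\mathcal M}(G)$.*

Thus, neither linearity nor ties among parameters can produce a spurious missing edge.

**Corollary 3.** *(i) For almost every $\theta$, each maximal arid graph with the fewest edges among those fitting $\Sigma(\theta)$ has the same adjacencies as $H^\dagger$.*

*(ii) The projections of equivalent latent DAGs have the same densely connected pairs. In particular, the projection of a counterfeit of any graph $G$ has the same densely connected pairs as $G$.*

## Counterfeits from Bows

The failure in Figure 1 is not special to two instruments. At any bow, the apparent cause may be a noisy measurement of the real one.

**Theorem 3.** *Let $G$ be a mixed graph.*

*(i) For each bow $x\Rightarrow y$ in $G$, there is a latent DAG $D\equiv G$ with the following property. For a nonempty open set of parameters of $G$, the DAG $D$ reproduces their covariance matrix with any prescribed direct effect of $x$ on $y$.*

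*(ii) If $G$ is not equivalent to a bow-free graph, then $G$ has a counterfeit.*

For graphs with small districts, Theorems 1 and 3 give a complete characterization.

**Corollary 4.** *A graph whose districts have at most three nodes has no counterfeit if and only if it is equivalent to an arid graph.*

## Faithfulness of Auxiliary Variables

We now return to the assumption of Zhang, Chen, and Pearl (2020). For a set $E$ of directed edges of $H$, let $H_{E-}$ be the graph without them. Let $X^{E-}$ solve the equations of $H$ with the same errors and with the coefficients on $E$ set to zero.

**Theorem 4.** *Let $D$ be a latent DAG with projection $H$. For almost every $\theta$, the following holds for all $E$, all distinct $a,b\in V$, and all $W\subseteq V\setminus\{a,b\}$. The partial covariance of $X^{E-}_a$ and $X^{E-}_b$ given $X^{E-}_W$ vanishes if and only if $W$ d-separates $a$ and $b$ in $H_{E-}$.*

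If all edges of $E$ point into $z$, then $X^{E-}_z$ is the AV $z^*$, and the non-descendants of $z$ are unchanged. The separation criterion for AVs of Chen, Kumor, and Bareinboim (2017) is therefore exact for almost every $\theta$, which is what the assumption asks. This is consistent with Figure 1(b), where the instrument formula subtracts a number that is not the direct effect.

## Related Work

Silva and Shimizu (2015) showed that latent variables can reproduce the tetrad constraints of instrumental variables. Theorem 3 extends their observation to all graphs with bows. Barber et al. (2022) used the low-rank structure of explicit confounders to identify effects when the latent structure is known.

Evans (2018) proved that nested Markov constraints are the only equality constraints on discrete observed variables when the latent variables are unrestricted. This is false for linear models with scalar latent variables, which is why our question arises.

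Evans (2021) is the closest precedent for Theorem 2. Using addition modulo 2 along spanning trees, he showed that two densely connected variables can be equal while independent of all others. We borrow the idea of cancellation along a tree. His conclusion does not carry over to linear models. In the arid graph $x\leftarrow p\leftrightarrow q\to y$ with $x\leftrightarrow q$ and $p\leftrightarrow y$, the pair $x,y$ is densely connected. By Lemma 2 below, it cannot be correlated while uncorrelated with $p$ and $q$.

Drton, Foygel, and Sullivant (2011) constructed a point of non-identifiability in every nontrivial cluster of a mixed graph. Their construction chooses $\Lambda$ and $\Omega$ freely. Our Lemma 3 obtains the cancellation within the parameter space of an arbitrary latent DAG. Lemma 1 is essentially known from their work and that of Shpitser, Evans, and Richardson (2018). We include a proof based on the decomposition of Tian (2005).

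Bhattacharya et al. (2021) gave methods for searching over arid and bow-free graphs. Asiaee et al. (2026) proved that the sparsest mixed graphs fitting a covariance matrix are equivalent to a bow-free generating graph, provided its own parameters are generic. Corollary 1 allows the generating graph to have bows, and its parameters to lie in the null set determined by any latent structure. Its hypothesis concerns the fitted graph instead.

## Conclusion

We asked whether explicit latent variables can imitate the constraints on which linear causal discovery relies. They cannot counterfeit an arid graph, they cannot change the adjacencies of the sparsest nested Markov fit, and they almost never violate faithfulness for AVs. They can counterfeit every model that needs a bow.

Two questions remain open. The first is whether a bow-free graph that is not equivalent to an arid graph can have a counterfeit. The second is whether the sparsest fits in Corollary 3(i) must be equivalent to $H^\dagger$, beyond sharing its adjacencies.

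## Appendix

### Supplemental Definitions

Write $G[W]$ for the subgraph induced on $W$, and $sib[v]=sib(v)\cup\{v\}$. For a parameter of a mixed graph, let $f_v$ be column $v$ of $(I-\Lambda)^{-T}$, and let $\Sigma_v$ be column $v$ of $\Sigma$. The vector $f_v$ lists the total effects of $v$. With $a\circ b=ab^T+ba^T$, differentiation gives
$$\frac{\partial\Sigma}{\partial\omega_{vv}}=f_vf_v^T,\qquad \frac{\partial\Sigma}{\partial\omega_{uv}}=f_u\circ f_v,\qquad \frac{\partial\Sigma}{\partial\lambda_{uv}}=\Sigma_u\circ f_v.\tag{1}$$
Taking the covariance of $X$ with the equation for $X_v$ gives
$$\Sigma_v=\sum_{p\in pa(v)}\lambda_{pv}\Sigma_p+\sum_{s\in sib[v]}\omega_{sv}f_s.\tag{2}$$

For a mixed graph $H$, define the set of unordered pairs
$$S(H)=\big\{\{u,y\}: u\ne y,\ u\in pa(\langle y\rangle)\cup sib(\langle y\rangle)\big\}.$$
Note that $\langle y\rangle\setminus\{y\}\subseteq pa(\langle y\rangle)$.

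Call a parameter $\theta$ of $D$ *generic* if, for every mixed graph $G$ on $V$, $\Sigma(\theta)\in\overline{\mathcal M}(G)$ implies $\mathcal M(D)\subseteq\overline{\mathcal M}(G)$. Almost every $\theta$ is generic, since each of the finitely many graphs excludes at most the zero set of a nonzero polynomial.

### Properties of Arid Graphs

**Lemma 1.** *Let $G$ be arid. Its parameters are given by rational functions of $\Sigma$ whose denominators vanish at no positive definite matrix. Moreover, every positive definite matrix in $\overline{\mathcal M}(G)$ belongs to $\mathcal M(G)$, and $\dim G$ equals $n$ plus the number of edges.*

*Proof.* For $W\subseteq V$, put $X^W=(I-\Lambda_{WW})^{-T}\varepsilon_W$. Then $X^V=X$ and $X^{\{y\}}=\varepsilon_y$.

Fix $y$ and a set $W\supsetneq\{y\}$. Since $W$ is not a $y$-cluster, either the ancestors of $y$ in $G[W]$ (including $y$) or the district of $y$ in $G[W]$ form a proper subset $W'$. We claim that $X^{W'}=BX^W$, where $B$ is a rational function of $\mathrm{Cov}(X^W)$ that is defined and has full row rank at every positive definite matrix.

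In the ancestor case, $B$ is a coordinate projection.

In the district case, order $W$ topologically. Let $\xi=UX^W$ be the residuals from regressing each component of $X^W$ on its predecessors. The unit triangular matrix $U$ is rational in $\mathrm{Cov}(X^W)$, with principal minors as denominators. Since $X^W$ and $\varepsilon_W$ differ by a unit triangular map, $\xi$ is also the vector of successive residuals of $\varepsilon_W$. As $\varepsilon_{W'}$ is uncorrelated with $\varepsilon_{W\setminus W'}$, we get $\xi_{W'}=R\varepsilon_{W'}$ for a unit triangular $R$. Comparing the coefficients of $X^W_{W'}$ gives $U_{W'W'}=R(I-\Lambda_{W'W'})^T$. Hence
$$X^{W'}=U_{W'W'}^{-1}U_{W'W}X^W.$$
The matrix on the right contains an identity block, which proves the claim.

Full row rank preserves positive definiteness, so these steps can be composed from $V$ down to $\{y\}$. This expresses $\varepsilon_y$ in terms of $X$, and so gives the coefficients on the edges into $y$. We obtain a function $\Lambda(\Sigma)$, supported on the directed edges of $G$, and we set $\Omega(\Sigma)=(I-\Lambda(\Sigma))^T\Sigma(I-\Lambda(\Sigma))$.

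The entries of $\Omega(\Sigma)$ at non-sibling pairs vanish on $\mathcal M(G)$, so their numerators vanish on $\overline{\mathcal M}(G)$. At a positive definite point of $\overline{\mathcal M}(G)$, the pair $(\Lambda(\Sigma),\Omega(\Sigma))$ is therefore a parameter of $G$ that produces $\Sigma$. Finally, the parametrization has a smooth left inverse, so its Jacobian has full column rank. □

**Lemma 2.** *Let $G$ be arid, and let $\Sigma\in\mathcal M(G)$ be block diagonal for some partition of $V$.*

*(i) The parameters on all edges between different blocks are zero.*

*(ii) Let $\{y\}$ and $B$ be two of the blocks. Consider the differentiable curves $\Sigma(t)$ in $\mathcal M(G)$ with $\Sigma(0)=\Sigma$. If their vectors $(\sigma_{vy}'(0))_{v\in B}$ span $\mathbb R^B$, then $y$ is adjacent to every node of $B$.*

*Proof.* Changing the signs of all variables in one block preserves $\Sigma$ and negates the parameters on edges between that block and the rest. The parameters are unique by Lemma 1, which gives (i).

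By (i), $f_v$ and $\Sigma_v$ are supported on the block of $v$. So a partial derivative in (1) vanishes on $B\times\{y\}$ unless it belongs to an edge between $y$ and $B$. By Lemma 1, the parameters vary differentiably along each curve. The chain rule then shows that the vectors in (ii) span a space of dimension at most the number of edges between $y$ and $B$. An arid graph has at most one edge per pair, which gives (ii). □

### Proof of Soundness

**Lemma 3** (Cancellation)**.** *Let $C$ be a $y$-cluster in the projection of $D$. Let $K$ consist of $C$ and all latent nodes with a hidden path to $C$. There is a parameter of $D$, with zero coefficients on all edges not inside $K$, such that*

*(i) the total effect of every $j\in K$ on $y$ is 1;*

*(ii) $\mathrm{Cov}(X_v,X_y)=0$ for every observed $v\neq y$;*

*(iii) $\mathrm{Cov}(X_\ell,X_y)\ne0$ for every latent $\ell\in K$.*

*Proof.* Every node of $K$ has a directed path to $y$ inside $K$. Thus every node of $K\setminus\{y\}$ has an outgoing edge inside $K$, and $y$ has none.

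Let $\Gamma$ be the graph on $K$ formed by the edges of $D[K]$ whose tails are latent. Ignoring directions, $\Gamma$ is connected. Indeed, every latent node of $K$ is joined to $C$ in $\Gamma$, and every bidirected edge inside $C$ comes from two paths in $\Gamma$ with a common start.

Choose a spanning tree of $\Gamma$, and send one unit of flow along it from each $j\ne y$ to $y$. Let $a_{\ell k}$ be the resulting flow on the edge $\ell\to k$ of $\Gamma$, counted negatively when it runs against the edge. For $j\in K\setminus\{y\}$, put
$$m_j=\sum_{j\to k\text{ in }\Gamma}a_{jk},\qquad w_j=m_j-\sum_{\ell\to j\text{ in }\Gamma}a_{\ell j}.$$
Each $w_j$ is the net outflow at $j$, which equals 1. For observed $j$, we have $m_j=0$, because the sum is empty. For latent $j$, the number $m_j$ is a nonzero linear function of the vector $a$. We can therefore perturb $a$ so that all $w_j$ stay positive and $m_\ell\neq0$ for every latent $\ell\in K$.

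Now choose the parameter as follows.

- The error variance of $j\in K\setminus\{y\}$ is $w_j$. All other error variances are 1.
- Each edge $\ell\to k$ of $\Gamma$ has coefficient $a_{\ell k}/m_\ell$.
- For each $v\in C\setminus\{y\}$, one outgoing edge inside $K$ has coefficient 1.
- All remaining coefficients are zero.

The coefficients leaving each $j\in K\setminus\{y\}$ sum to 1. Induction in reverse topological order gives (i), so $X_y=\sum_{j\in K}e_j$.

We claim that $\mathrm{Cov}(X_j,X_y)=m_j$ for all $j\in K\setminus\{y\}$. If this holds for the parents of $j$ in $K$, then
$$\mathrm{Cov}(X_j,X_y)=w_j+\sum_{i\to j,\ i\in K}\beta_{ij}m_i=w_j+\sum_{\ell\to j\text{ in }\Gamma}a_{\ell j}=m_j.$$
The claim follows by induction in topological order. Nodes outside $K$ are independent of $X_y$, so (ii) and (iii) hold. □

**Lemma 4.** *Let $D$ have projection $H$, and let $G$ be arid with $\mathcal M(D)\subseteq\overline{\mathcal M}(G)$. Then every pair in $S(H)$ is adjacent in $G$.*

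*Proof.* By Lemma 1, $\mathcal M(D)\subseteq\mathcal M(G)$. Fix $y$, and apply Lemma 3 to the cluster $C=\langle y\rangle$ of $H$. The resulting $\Sigma$ is block diagonal. Its blocks are $\{y\}$, the set $B=C\setminus\{y\}$, and the singletons outside $C$. We apply Lemma 2(ii) to three kinds of curves in $\mathcal M(D)$.

*Nodes of $B$.* Vary the error variance of a node $v\in B$. The derivative of $\Sigma$ is $g_vg_v^T$, where $g_v$ lists the total effects of $v$ on the observed nodes in $D$. The $y$-entry of $g_v$ is 1, so the $B\times\{y\}$ block of the derivative is $g_v|_B$. As $v$ ranges over $B$, these vectors form a unit triangular matrix. Hence $y$ is adjacent to all of $B$.

*A node $u\in pa(C)\setminus C$.* There is an edge $u\to j$ in $D$ with $j\in K$. Give it coefficient $t$. By Lemma 3(i), $\sigma_{uy}(t)=t$. Hence $u$ and $y$ are adjacent.

*A node $u\in sib(C)\setminus C$.* Some latent node of $K$ has a hidden path to $u$. Let $\ell$ be the last node of this path that lies in $K$. Give the final edge coefficient $t$, and the other edges after $\ell$ coefficient 1. At $t=0$, the observed variables are unchanged. In general, $\sigma_{uy}(t)=t\,\mathrm{Cov}(X_\ell,X_y)$, whose derivative is nonzero by Lemma 3(iii). Hence $u$ and $y$ are adjacent. □

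**Lemma 5.** *Every mixed graph $H$ satisfies $\dim H\le n+|S(H)|$.*

*Proof.* For each $y$, put
$$P_y=pa(\langle y\rangle)\setminus\langle y\rangle,\qquad Z_y=sib(\langle y\rangle)\setminus\{y\}.$$
Let $L_y$ be the span of the vectors $\Sigma_q$ for $q\in P_y$ and $f_s$ for $s\in Z_y\cup\{y\}$. Note that $\langle y\rangle\subseteq Z_y\cup\{y\}$. Applying (2) to the nodes of $\langle y\rangle$ in topological order shows that $\Sigma_c\in L_y$ for every $c\in\langle y\rangle$. Hence $\Sigma_p\in L_y$ for every $p\in pa(y)$.

By (1), the image of the Jacobian lies in the span of the $n$ matrices $f_yf_y^T$ and the matrices
$$f_s\circ f_y\quad(s\in Z_y),\qquad \Sigma_q\circ f_y\quad(q\in P_y).$$
Each of the latter is indexed by a pair in $S(H)$. It remains to show that no pair contributes two different matrices.

Since $f_s\circ f_y=f_y\circ f_s$, we only need to consider pairs with $q\in P_y$. Acyclicity excludes $y\in P_q$. If $q\in Z_y$, then $\langle y\rangle\cup\{q\}$ is a $y$-cluster. If $y\in Z_q$, then $\langle y\rangle\cup\langle q\rangle$ is a $y$-cluster. Both contradict $q\notin\langle y\rangle$. □

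*Proof of Theorem 1.* Lemmas 5, 4, and 1 give
$$\dim H\le n+|S(H)|\le\dim G.$$
If $D\equiv G$, then $\overline{\mathcal M}(G)=\overline{\mathcal M}(D)\subseteq\overline{\mathcal M}(H)$. A proper subvariety of an irreducible variety has smaller dimension, so this inclusion is an equality. □

*Proof of Corollary 1.* Let $\theta$ be generic, and let $G$ be an arid graph of least dimension among the graphs fitting $\Sigma(\theta)$. Then $\mathcal M(D)\subseteq\overline{\mathcal M}(G)$, so $\dim H\le\dim G$. Since $H$ also fits $\Sigma(\theta)$, it has least dimension. □

*Proof of Corollary 2.* Let $D\equiv G$. Its projection is equivalent to $G$ by Theorem 1, so $q(\Sigma)\tau=p(\Sigma)$ holds for every $\theta$. Since $D\equiv G$, the polynomial $q(\Sigma(\theta))$ is not identically zero, and so is nonzero almost everywhere. □

### Proof of the Adjacency Criterion

*Proof of Theorem 2.* If $x,y$ are not densely connected in $H$, take $G=H^\dagger$ and apply Fact 1.

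Conversely, let $x,y$ be densely connected in $H$, and let $G$ be maximal arid with $\mathcal M(D)\subseteq\overline{\mathcal M}(G)$. In case (i) of Definition 3, Lemma 4 shows that they are adjacent in $G$. So let $C$ be as in case (ii). If $x$ has a directed path to $y$ inside $C$, then $C$ is a $y$-cluster and case (i) applies. The same holds with $x$ and $y$ exchanged. We may therefore assume that neither has a child in $H[C]$. By symmetry, we may also assume that $y$ is not an ancestor of $x$ in $G$.

We first construct a special parameter of $D$. Let $K$ consist of $C$ and the latent nodes with a hidden path to $C$. Neither $x$ nor $y$ has an outgoing edge in $D[K]$. Form $D^+$ by deleting all edges not inside $K$ and adding $x\to y$. This graph is acyclic, and $C$ is a $y$-cluster in its projection.

Apply Lemma 3 to $D^+$. The new edge has coefficient 1, since it is the only edge leaving $x$. Removing it changes only $X_y$, and gives a parameter of $D$ at which
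$$\mathrm{Cov}(X_y+X_x,\,X_v)=0\quad\text{for all observed }v\ne y.\tag{3}$$
By Lemma 1, its covariance matrix $\Sigma$ belongs to $\mathcal M(G)$.

Suppose that $x,y$ are not adjacent in $G$. Let $A$ consist of $x$, $y$, and their ancestors in $G$. Then $\Sigma_{AA}\in\mathcal M(G[A])$, and $y$ has no child in $G[A]$. Let $G^+$ be $G[A]$ with $x\to y$ added.

The graph $G^+$ is arid. A cluster with root other than $y$ cannot contain $y$, so it is a cluster of $G$ and is trivial. A nontrivial $y$-cluster must use the new edge, since $G$ is arid. It would then make $x,y$ densely connected in $G$, contrary to maximality.

Replace $X_y$ by $X_y+X_x$ in the vector $X_A$. The result follows a linear model for $G^+$ with coefficient 1 on $x\to y$. By (3), its $y$-component is uncorrelated with all the others. Lemma 2(i) then forces that coefficient to be zero, a contradiction. □

The *canonical DAG* $D_G$ of a mixed graph $G$ replaces each bidirected edge by its own latent parent. It realizes every $\Lambda$, together with every strictly diagonally dominant $\Omega$ allowed by $G$. To see this, use latent variances 1 and coefficients $\pm\sqrt{|\omega_{uv}|}$, and assign the remaining variance to the observed errors. These parameters form a nonempty open set, so $D_G\equiv G$.

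*Proof of Corollary 3.* For generic $\theta$, Theorem 2 shows that every maximal arid graph fitting $\Sigma(\theta)$ has all the adjacencies of $H^\dagger$. Since $H^\dagger$ itself fits, (i) follows. The condition in Theorem 2 depends only on $\overline{\mathcal M}(D)$, which gives the first claim of (ii). For the second, compare the counterfeit with $D_G$. □

### Construction of Counterfeits

Given a bow $x\Rightarrow y$ in $G$, define the *split DAG* as follows. Start from $D_G$, add a latent node $x^\circ$, and redirect all edges into $x$ so that they enter $x^\circ$. Then add $x^\circ\to x$ and $x^\circ\to y$.

**Lemma 6.** *The split DAG $D$ is equivalent to $G$ and has the property in Theorem 3(i). Its projection is $G$ together with the edges $p\to y$ for $p\in pa(x)$ and $s\leftrightarrow y$ for $s\in sib(x)\setminus\{y\}$.*

*Proof.* The projection is read directly from the hidden paths. Let $a$ and $b$ be the coefficients on $x^\circ\to x$ and $x^\circ\to y$. For $a\ne0$, the new term in the equation of $y$ is
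$$bX_{x^\circ}=(b/a)(X_x-e_x).$$
After this substitution, the observed variables follow a linear model for $G$. Its coefficient on $x\to y$ is $\beta_{xy}+b/a$, and $e_x$ occurs only in the errors of the siblings $x$ and $y$. Hence $\overline{\mathcal M}(D)\subseteq\overline{\mathcal M}(G)$.

Conversely, take a parameter $(\Lambda,\Omega)$ of $G$ with $\Omega$ strictly diagonally dominant, and any real $c$. Set $a=1$, $\beta_{xy}=c$, and $b=\lambda_{xy}-c$. Copy the other directed coefficients from $\Lambda$. Give $e_x$ a variance $t>0$. After the substitution, $e_x$ contributes $t\,rr^T$ to the error covariance, where $r_x=1$, $r_y=-b$, and the other entries of $r$ are zero.

For small $t$, the matrix $\Omega-t\,rr^T$ is strictly diagonally dominant and allowed by $G$. Realize it as in $D_G$, with $e_{x^\circ}$ serving as the private error of $x$. This reproduces the covariance matrix of $(\Lambda,\Omega)$, while the direct effect of $x$ on $y$ in $D$ is $c$. These parameters of $G$ form an open set, which also gives the reverse inclusion of varieties. □

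Call a mixed graph *closed* if every bow $x\Rightarrow y$ satisfies $pa(x)\subseteq pa(y)$ and $sib[x]\subseteq sib[y]$.

**Lemma 7.** *In a closed graph, deleting the bidirected edge of every bow does not change $\mathcal M$.*

*Proof.* Let $b(y)=pa(y)\cap sib(y)$. Closedness gives $b(x)\subseteq b(y)$ for every $x\in b(y)$. Given any parameter, let $\varepsilon'_y$ be the residual from regressing $\varepsilon_y$ on $\varepsilon_{b(y)}$. We check that these are valid errors for the smaller graph.

For $x\in b(y)$, we have $\{x\}\cup pa(x)\subseteq pa(y)$. Hence $\varepsilon'_y$ is $X_y$ minus a linear combination of the parents of $y$.

For $x\in b(y)$, the variable $\varepsilon'_x$ lies in the span of $\varepsilon_{b(y)}$. Hence it is uncorrelated with $\varepsilon'_y$.

Finally, let $y\notin sib[z]$, and take $x\in b(y)\cup\{y\}$ and $u\in b(z)\cup\{z\}$. If $u\in sib[x]$, then $u\in sib[y]$, so $y\in sib[u]\subseteq sib[z]$, a contradiction. Hence $\varepsilon_x$ and $\varepsilon_u$ are uncorrelated, and so are $\varepsilon'_y$ and $\varepsilon'_z$. □

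*Proof of Theorem 3.* Part (i) is Lemma 6. For (ii), suppose that $G$ has no counterfeit. If $G$ is not closed, split a bow that violates closedness. The split DAG is equivalent to $G$, so its projection is also equivalent to $G$. This projection has strictly more edges, and it has no counterfeit either. Repeating, we reach a closed graph equivalent to $G$. By Lemma 7, $G$ is equivalent to a bow-free graph. □

*Proof of Corollary 4.* One direction follows from Theorem 1. For the other, no step in the preceding proof enlarges a district. So a graph without a counterfeit, whose districts have at most three nodes, is equivalent to a bow-free graph with the same bound.

A cluster with $k\ge2$ nodes contains at least $k-1$ directed and $k-1$ bidirected edges. Without bows, this requires $2(k-1)\le\binom k2$, that is, $k\ge4$. Every cluster lies in one district, so the bow-free graph is arid. □

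### Proof of Faithfulness

*Proof of Theorem 4.* In the linear model of a mixed graph, d-separation implies a vanishing partial covariance (Spirtes et al. 1998). Conversely, fix $E,a,b,W$ such that $a$ and $b$ are d-connected given $W$ in $H_{E-}$. There are finitely many such choices, and the partial covariance is rational in $\theta$. It therefore suffices to find one $\theta$ at which it is nonzero.

Set all coefficients and error variances of $D$ to 1, and then add $t\ge0$ to the error variances of the nodes in $W$. All edge parameters of $H$ are positive.

Let $\tilde X$ solve the equations of $H$ after deleting both $E$ and all directed edges out of $W$. Each $\tilde X_v-X^{E-}_v$ is a linear combination of $X^{E-}_W$, and $\tilde X_W$ is a unit triangular transform of $X_W^{E-}$. Thus $\tilde X$ and $X^{E-}$ have the same partial covariances given $W$.

Let $Q=\mathrm{Cov}(\tilde X)$ at $t=0$. For $v\in W$, the error $e_v$ occurs only in $\tilde X_v$. For large $t$, the partial covariance is therefore
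$$Q_{ab}-Q_{aW}(tI+Q_{WW})^{-1}Q_{Wb}=Q_{ab}+\sum_{k\ge1}(-t)^{-k}\,Q_{aW}Q_{WW}^{k-1}Q_{Wb}.$$
The entries of $Q$ are nonnegative. An entry is positive whenever its two nodes are joined by a collider-free walk in the graph of $\tilde X$.

By d-connection, $H_{E-}$ has a walk from $a$ to $b$ whose colliders all lie in $W$ and whose non-colliders all lie outside $W$. Suppose that it has $k$ colliders. Cutting it at these gives $k+1$ collider-free walks, none of which uses a directed edge out of $W$. The coefficient of $t^{-k}$ above is then nonzero. Hence the partial covariance is nonzero for some $t$. □
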